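# ON THE EXISTENCE OF CONSISTENT ESTIMATES AND TESTS IN NORMAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Give the space $R^\infty$ of real sequences its product topology, and let $\Theta$ be any subset of it. One observes
$$X_i=\theta_i+v^{1/2}\xi_i,\qquad i=1,2,\dots, \tag{1}$$
where $\theta\in\Theta$, the variance $v$ is known, and the $\xi_i$ are independent standard normal variables. Every regression problem with a fixed design and such errors has this form, whether it is linear, nonlinear or nonparametric. Write $P^v_\theta$ for the law of the sequence and $E^v_\theta$ for the expectation.

Let $\varphi$ map $\Theta$ into the cube $K=[0,1]^\infty$, with the distance $\rho(y,y')=\sum2^{-i}|y_i-y_i'|$, and let $\mathfrak F$ be a family of subsets of $\Theta$. In the terminology of Le Cam and Schwartz [1], $\varphi$ is *$\mathfrak F$-consistently estimable at variance $v$* if some estimates $T_n=T_n(X_1,\dots,X_n)$ satisfy
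$$\sup_{\theta\in\Delta}P^v_\theta[\rho(T_n,\varphi(\theta))>\epsilon]\to0\qquad(\epsilon>0,\ \Delta\in\mathfrak F).$$

For independent identically distributed observations the estimable functions were determined in [1], by averaging over blocks which have the same law. In (1) no block need ever be repeated, and estimability may depend on $v$. We replace averaging by an inequality which turns a lower bound on an expectation into a lower bound in probability, at the cost of a factor in the variance. It has three consequences.

First, for arbitrary $\Theta$, $\varphi$ and $\mathfrak F$, estimability is governed by the separation of the level sets of $\varphi$ by entire functions (Theorem 1).

Second, suppose that two mixtures of the laws (1) are not mutually singular. After the variance is multiplied by any number larger than $p$, a part of one mixture has a density in $L_p$ with respect to the other (Theorem 2).

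Third, for a simple hypothesis the criterion becomes geometric (Theorem 3). Sequential tests of power one correspond to Borel alternatives of capacity zero. Consistent tests correspond to alternatives covered by countably many closed sets of capacity zero. Uniformly consistent tests correspond to alternatives whose closure has capacity zero.

In Theorems 1 and 3 the necessary condition and the sufficient condition differ by a factor 2 in the variance. They are therefore necessary and sufficient for the existence of the procedures at every variance. We show that the factors 2 and $p$ cannot be reduced, so these conditions do not in general locate a finite critical variance exactly. The errors are normal throughout, and no capacity criterion is claimed for a general $\varphi$.

**2. A characterization of the estimable functions.** Throughout, $p>1$ and $q=p/(p-1)$.

We use the following inequality of Borell [2]. Let $(Z_i,Z_i')$ be independent, jointly normal pairs of standard normal variables with correlation $r\ge0$. If $f\ge0$, $\beta_1<\beta_2<1$ and $r^2\le(1-\beta_2)/(1-\beta_1)$, then
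$$\|E[f(Z')\mid Z]\|_{\beta_1}\ge\|f(Z')\|_{\beta_2}, \tag{2}$$
where $\|Y\|_\beta=(EY^\beta)^{1/\beta}$. The case of infinitely many pairs follows from the finite case. One uses martingale convergence when $f$ lies between positive constants, and monotone limits otherwise.

LEMMA 1. *Let $w>pv$ and $c=w/(pv)-1$. For a Borel function $t$ on $R^\infty$ put*
$$U(x)=E\,|t(x+(w-v)^{1/2}\xi)|^q .$$
*Then, for every $\theta\in R^\infty$,*
$$E^v_\theta U=E^w_\theta|t|^q,\qquad E^v_\theta U^{-c}\le(E^w_\theta|t|)^{-qc}. \tag{3}$$
*In particular, for $\lambda>0$,*
$$P^v_\theta[U\le\lambda]\le\lambda^c\,(E^w_\theta|t|)^{-qc}. \tag{4}$$

PROOF. Let $X$ have law $P^v_\theta$, and obtain $Y$ by adding independent normal errors of variance $w-v$. Then $Y$ has law $P^w_\theta$ and $U(X)=E[|t(Y)|^q\mid X]$. This gives the equality in (3).

Apply (2) to $Z=(X-\theta)/v^{1/2}$, $Z'=(Y-\theta)/w^{1/2}$ and $f(Z')=|t(Y)|^q$, with $\beta_1=-c$ and $\beta_2=1/q$. This is allowed because
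$$r^2=\frac vw=\frac{1-1/q}{1+c}.$$
The result is the inequality in (3). Markov's inequality gives (4). ∎

The statistic $U$ does not depend on $\theta$, and it involves only the coordinates which enter $t$. No upper bound on any moment of $t$ is required in (4).

By an *entire function* we mean a function of finitely many coordinates of $\theta$, given by an everywhere convergent real power series. For such a function put
$$N_w(F,\theta)=\sum_\kappa\frac{w^{|\kappa|}}{\kappa!}\,[\partial^\kappa F(\theta)]^2, \tag{5}$$
the sum extending over all multi-indices, including zero.

LEMMA 2. *If $t$ is a bounded Borel function of finitely many coordinates, then $F(\theta)=E^w_\theta t$ is entire and $N_w(F,\theta)=E^w_\theta t^2$.*

*Conversely, let $F$ be entire, with $N_w(F,\cdot)$ finite at some point. Then there is a function $t$ of the same coordinates such that $E^w_\theta t=F(\theta)$ and $E^w_\theta t^2\le N_w(F,\theta)$ for every $\theta$.*

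PROOF. Work in the finitely many coordinates concerned, and fix $\theta$. Let $e_\kappa$ be the orthonormal Hermite basis of $L_2(P^w_\theta)$. Then
$$dP^w_{\theta+s}/dP^w_\theta=\sum_\kappa s^\kappa(\kappa!\,w^{|\kappa|})^{-1/2}e_\kappa .$$
Hence the expectation of $t=\sum t_\kappa e_\kappa$ is an entire function $F$, with $t_\kappa=(w^{|\kappa|}/\kappa!)^{1/2}\partial^\kappa F(\theta)$. Parseval's formula gives the first assertion.

For the second, these coefficients define an unbiased estimate of $F$ for each $\theta$ at which $N_w(F,\theta)$ is finite. The normal location family is complete, so any two of these estimates agree almost everywhere. ∎

Call $(A,B)$ a *pair of level sets* if $A=\{\psi\le a\}$ and $B=\{\psi\ge b\}$, where $a<b$ and either $\psi$ or $1-\psi$ is a coordinate of $\varphi$. Then $(B,A)$ is also such a pair.

CONDITION $C(w)$. *For each pair of level sets $(A,B)$ there are entire functions $F_k$ such that, for every $\Delta\in\mathfrak F$,*
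$$\lim_k\ \sup_{\theta\in A\cap\Delta}N_w(F_k,\theta)=0,\qquad \liminf_k\ \inf_{\theta\in B\cap\Delta}|F_k(\theta)|>0. \tag{6}$$

A requirement on an empty set is void. Note that nothing is asked of the derivatives of $F_k$ on $B$.

THEOREM 1. *If $\varphi$ is $\mathfrak F$-consistently estimable at variance $v$, then $C(v)$ holds. If $C(w)$ holds, then $\varphi$ is $\mathfrak F$-consistently estimable at every variance $v<w/2$.*

PROOF. Suppose that $\varphi$ is estimable. Let $D_k$ indicate the event that the $k$th estimate of $\psi$ exceeds $(a+b)/2$, and put $F_k(\theta)=E^v_\theta D_k$. By Lemma 2, $N_v(F_k,\theta)=F_k(\theta)$. This tends to zero uniformly on $A\cap\Delta$ and to one uniformly on $B\cap\Delta$. Thus $C(v)$ holds.

Now assume $C(w)$ and $v<w/2$. Fix a pair $(A,B)$ and its functions $F_k$. Apply Lemma 2 to $F_k$, and then Lemma 1 with $p=q=2$. This gives a statistic $U_k$ of finitely many observations such that, for all $\theta$ and all $\lambda>0$,
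$$P^v_\theta[U_k>\lambda]\le N_w(F_k,\theta)/\lambda,\qquad P^v_\theta[U_k\le\lambda]\le(\lambda/F_k(\theta)^2)^c. \tag{7}$$
If $N_w(F_k,\cdot)$ is everywhere infinite, $U_k=\infty$ satisfies (7). Let $V_k$ be obtained in the same way from the pair $(B,A)$.

Decide in favor of $B$ when $U_k>V_k$. For $\theta\in A$ the probability of error is at most
$$P^v_\theta[U_k>\lambda]+P^v_\theta[V_k\le\lambda].$$
Take the supremum over $A\cap\Delta$, let $k\to\infty$, and then let $\lambda\to0$. By (6) and (7) the limit is zero. The same argument applies on $B\cap\Delta$. Every pair of level sets therefore has an $\mathfrak F$-consistent sequence of tests.

It remains to combine the tests. Fix a coordinate $\psi$ of $\varphi$. For $j\ge1$ and $0\le l<2^j$, consider the $k$th test between $\{\psi\le l2^{-j}\}$ and $\{\psi\ge(l+1)2^{-j}\}$. Let $D_{j,l,k}$ indicate that it chooses the second set, and put
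$$S_{j,k}=2^{-j}\sum_lD_{j,l,k}.$$
For fixed $j$, the probability that
$$|S_{i,k}-\psi(\theta)|\le2^{-i},\qquad i=1,\dots,j, \tag{8}$$
tends to one uniformly on each $\Delta\in\mathfrak F$.

Let $J\le k$ be the largest integer such that $|S_{i+1,k}-S_{i,k}|\le2^{1-i}$ for all $i<J$. If $k\ge j$ and (8) holds, then $J\ge j$ and
$$|S_{J,k}-\psi(\theta)|\le2^{-j}+\sum_{i\ge j}2^{1-i}=5\cdot2^{-j}.$$
Thus $S_{J,k}$ is $\mathfrak F$-consistent for $\psi$.

Estimate the first $k$ coordinates of $\varphi$ in this way, and the others by zero. This uses at most $n_k$ observations, where $n_k$ may be taken strictly increasing. Use this estimate for $n_k\le n<n_{k+1}$. ∎

COROLLARY 1. *The function $\varphi$ is $\mathfrak F$-consistently estimable at every variance if and only if $C(w)$ holds for every $w$.*

REMARK. In (6), replace $N_w(F_k,\theta)$ by $E^w_\theta|t_k|^q$ and $|F_k(\theta)|$ by $E^w_\theta|t_k|$, where $t_k$ is a statistic of finitely many observations. The same proof shows that this condition is necessary at $v=w$ and sufficient for $v<w/p$. The gap closes as $q\to\infty$, but the explicit formula (5) is lost.

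**3. Mixtures, capacities and the types of consistency.** For a finite Borel measure $\Lambda$ on $R^\infty$ let $M^v_\Lambda=\int P^v_s\,\Lambda(ds)$, and let $\Lambda|G$ denote the restriction of $\Lambda$ to $G$. A *prior* is such a measure of mass one.

A consistent test between two sets forces their mixtures to be mutually singular, by bounded convergence. The usual way to disprove singularity is to bound a moment of a likelihood ratio. The next theorem shows that this method always succeeds, after a restriction of one prior and a fixed increase in the variance.

THEOREM 2. *Let $\Lambda$ and $\Pi$ be priors, and let $w>pv$. If $M^v_\Lambda$ and $M^v_\Pi$ are not mutually singular, there is a Borel set $G$ with $\Lambda(G)>0$ such that $M^w_{\Lambda|G}$ has a density in $L_p(M^w_\Pi)$. If $M^v_\Lambda\ll M^v_\Pi$, then $\Lambda(G)$ can be made arbitrarily close to one.*

PROOF. By the Lebesgue decomposition there are an event $W$ and a finite constant $C$ such that $M^v_\Lambda(W)>0$ and $M^v_\Lambda\le CM^v_\Pi$ on $W$. For some $\eta>0$ the set
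$$G=\{s:\ P^v_s(W)\ge\eta\}$$
has positive $\Lambda$-measure. Under absolute continuity $M^v_\Lambda(W)$ can be made close to one, and then so is $\Lambda(G)$ for $\eta=1/2$.

Let $t\ge0$ be bounded and Borel, and let $U$ be as in Lemma 1. If $s\in G$ and $E^w_st>0$, Hölder's inequality and (3) give
$$\eta\le\big(E^v_s[U1_W]\big)^{\frac c{1+c}}\big(E^v_sU^{-c}\big)^{\frac1{1+c}}\le\left(\frac{E^v_s[U1_W]}{(E^w_st)^q}\right)^{\frac c{1+c}}.$$
Hence $(E^w_st)^q\le\eta^{-1-1/c}E^v_s[U1_W]$ for every $s\in G$. Integrating,
$$\int_G(E^w_st)^q\,\Lambda(ds)\le C\eta^{-1-1/c}\int U\,dM^v_\Pi=C\eta^{-1-1/c}\int t^q\,dM^w_\Pi .$$
The left side is at least $(\int t\,dM^w_{\Lambda|G})^q$. Thus $M^w_{\Lambda|G}$ defines a bounded linear functional on $L_q(M^w_\Pi)$, which is the assertion. ∎

For compact parameter sets this gives a dual form of Theorem 1.

PROPOSITION 1. *Let $\Theta$ be compact and $\varphi$ continuous. Say that $\varphi$ is obstructed at $w$ if some pair of level sets carries priors $\Pi$ and $\Lambda$ for which $M^w_\Lambda$ has a density in $L_2(M^w_\Pi)$.*

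*If $\varphi$ is obstructed at $w$, it has no pointwise consistent estimates at variance $w$. Otherwise it has uniformly consistent estimates at every $v<w/2$.*

PROOF. The first statement was explained above. For the second, fix a pair of nonempty level sets. By Theorem 2, every mixture over one is singular, at variance $v$, to every mixture over the other. Therefore
$$g_n(\Pi,\Lambda)=\inf_D\Big\{\int D\,dM^v_\Pi+\int(1-D)\,dM^v_\Lambda\Big\},$$
where $D$ ranges over tests based on $n$ observations, decreases to zero.

Each $g_n$ is an infimum of continuous functions on the weakly compact set of pairs of priors. By Dini's theorem for upper semicontinuous functions, $\sup g_n\to0$. For dominated families, $\sup g_n$ equals the smallest possible sum of the maximal errors of the two kinds [3]. Uniformly consistent tests therefore exist, and they are combined as in Theorem 1. ∎

When one hypothesis is a single point, the condition can be expressed through inner products alone. By translation take the point to be $0$. Define the *energy* of a prior by
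$$I_w(\Lambda)=\sup_nI_{w,n}(\Lambda),\qquad I_{w,n}(\Lambda)=\iint\exp\Big(\frac1w\sum_{i\le n}s_is_i'\Big)\Lambda(ds)\,\Lambda(ds'). \tag{9}$$
Call a Borel set *$w$-polar*, or of $w$-capacity zero, if it carries no prior of finite energy.

The number $I_{w,n}(\Lambda)$ is the second moment, under $P^w_0$, of the likelihood ratio of $M^w_\Lambda$ on the first $n$ observations. It increases with $n$, and it is bounded exactly when $M^w_\Lambda$ has a density in $L_2(P^w_0)$. Since the kernel in (9) is positive, a finite union of polar sets is polar.

Say that $H$ admits *tests of power one* at variance $v$ if, for each $\alpha>0$, some stopping time $\tau$ satisfies $P^v_0[\tau<\infty]\le\alpha$ and $P^v_s[\tau<\infty]=1$ for all $s\in H$.

THEOREM 3. *Consider the hypothesis $\theta=0$ and a nonempty set of alternatives $H\subset R^\infty$. In each line below, the existence of the tests at variance $v$ implies the condition with $w=v$. Conversely, the condition implies the existence of the tests at every $v<w/2$.*

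| | Tests | Condition |
|---|---|---|
| (a) | Uniformly consistent tests | The closure of $H$ is $w$-polar |
| (b) | Pointwise consistent tests | $H$ is covered by countably many closed $w$-polar sets |
| (c) | Tests of power one, for Borel $H$ | $H$ is $w$-polar |

*The tests obtained in* (b) *make only finitely many errors, almost surely.*

PROOF. Let $D_n$ be pointwise consistent tests at variance $v$. The sets
$$H_k=\{s:\ E^v_sD_n\ge\tfrac12\ \text{ for all } n\ge k\}$$
are closed and cover $H$. If the tests are uniformly consistent, one $H_k$ contains $H$. For a prior $\Lambda$ of finite energy on $H_k$, the Schwarz inequality would give
$$\tfrac14\le I_v(\Lambda)\,E^v_0D_n\to0 .$$
So each $H_k$ is $v$-polar. This proves necessity in (a) and (b).

In (c), intersect the events $[\tau<\infty]$ for $\alpha=1,\frac12,\frac13,\dots$. The result is a $P^v_0$-null set which carries every $P^v_s$, $s\in H$. No mixture over $H$ is then absolutely continuous, and $H$ is $v$-polar.

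We turn to sufficiency, and use Lemma 1 with $p=q=2$.

(a) Let $J_n$ be the infimum of $I_{w,n}$ over finitely supported priors on $H$. This sequence increases, and we claim that it is unbounded.

Otherwise there are priors $\Lambda_n$ on $H$ with $I_{w,n}(\Lambda_n)\le C$. For $n\ge i$ the Schwarz inequality gives
$$\int s_i^2\,d\Lambda_n\le\int X_i^2\,dM^w_{\Lambda_n}\le w(3C)^{1/2}.$$
Thus the $\Lambda_n$ are tight, and a subsequence converges to a prior $\Lambda$ on the closure of $H$. Each $I_{w,m}$ is lower semicontinuous, so $I_w(\Lambda)\le C$. This contradicts the assumption.

Let $L_s$ be the likelihood ratio of $P^w_s$ to $P^w_0$ on $n$ observations. Let $f$ be the element of least norm in the closed convex hull of $\{L_s:s\in H\}$ in $L_2(P^w_0)$. Then $\|f\|^2=J_n$, and $E^w_0[fL_s]\ge J_n$ for $s\in H$. Hence $t=f/\|f\|$ satisfies
$$E^w_0t^2=1,\qquad E^w_st\ge J_n^{1/2}\quad(s\in H).$$
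Form $U$ from $t$, and reject when $U>J_n^{c/(1+c)}$. By (3) and (4), each probability of error is at most
$$J_n^{-c/(1+c)}=J_n^{-(1-2v/w)}, \tag{10}$$
which tends to zero.

(b) Apply (a) to the union of the first $k$ closed sets. It gives a test with both errors below $2^{-k}$, based on $n_k$ observations, where $n_k$ may be taken strictly increasing. Use this test for $n_k\le n<n_{k+1}$, and apply the Borel–Cantelli lemma.

(c) We use the duality theorem of Ambrosio, Di Marino and Savaré [4] in the following form. Let $\mu$ be a probability measure on a Polish space, and let $\Sigma$ be an analytic set of probability measures on that space. Suppose that no mixture of members of $\Sigma$ has a density in $L_2(\mu)$. Then
$$\inf\Big\{\int t^2d\mu:\ t\ge0\text{ Borel},\ \int t\,dP\ge1\text{ for all }P\in\Sigma\Big\}=0 .$$

Take $\mu=P^w_0$ and $\Sigma=\{P^w_s:s\in H\}$. The map $s\to P^w_s$ is continuous and one to one. So $\Sigma$ is Borel, and its mixtures are those given by priors on $H$. The theorem therefore applies.

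Add up admissible functions of norms at most $2^{-k}$, $k\ge1$. This gives $t\ge0$ with $E^w_0t^2\le1$ and $E^w_st=\infty$ for all $s\in H$. By (3), the event $[U=\infty]$ has probability zero under $P^v_0$ and probability one under each $P^v_s$, $s\in H$.

Enclose this event in an open set $O$ with $P^v_0(O)\le\alpha$. Write $O=\bigcup O_n$, where $O_n$ is open and depends only on the first $n$ coordinates. Let $\tau$ be the first $n$ for which $X\in O_n$. ∎

Inverting the tests in (c) gives a criterion for estimation by sets. Call decreasing random sets $\Theta_n(X_1,\dots,X_n)\subset\Theta$ *consistent confidence sets of level $\alpha$* if they have two properties. With probability at least $1-\alpha$ they all contain the true value, and each fixed false value is eventually excluded almost surely. The events $[\theta\in\Theta_n]$ are required to be measurable.

COROLLARY 2. *A Borel set $\Theta$ admits consistent confidence sets at every level and every variance if and only if $(\Theta-\theta)\setminus\{0\}$ is $w$-polar for all $\theta\in\Theta$ and all $w$.*

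PROOF. Confidence sets correspond to families of tests of power one through $\Theta_n=\{\theta:\tau_\theta>n\}$. ∎

As an illustration, let $H$ consist of the sequences
$$(k^{-1/2}\cos ku,\ k^{-1/2}\sin ku)_{k\ge1},$$
where $u$ ranges over a Borel subset $S$ of the circle. The partial sums of $\sum k^{-1}\cos kx$ converge to $-\log|2\sin(x/2)|$ and exceed this limit by at most a constant. So $H$ is $w$-polar exactly when $S$ has Riesz capacity zero of order $1/w$. By Frostman's theorem, tests of power one exist at all variances exactly when $S$ has Hausdorff dimension zero.

We next show that the constants are the best possible.

PROPOSITION 2. *The factor $p$ in Theorem 2 and the factor 2 in Theorems 1 and 3 cannot be replaced by smaller numbers. In the necessary conditions of Theorem 3, $w=v$ cannot be replaced by a larger multiple of $v$.*

PROOF. Divide the coordinates into blocks $B_j$ of sizes $m_j=2^j$, and put $h_j=(\log m_j)^{1/2}$. For $\pi\in\prod B_j$, let $s(\pi)$ equal $h_j$ at the coordinate $\pi_j$, for each $j$, and zero elsewhere. These sequences form a compact set $H$. Let $\Lambda$ be the prior for which the $\pi_j$ are independent and uniform.

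Let $v>1/2$ and $1<r<\min(2,2v)$. The likelihood ratio $R_j$ of $M^v_\Lambda$ on $B_j$ is an average of $m_j$ independent variables with mean one and $r$th moment $m_j^{r(r-1)/(2v)}$. For independent centered variables one has $E|\sum Y_i|^r\le2\sum E|Y_i|^r$ [5]. Hence
$$E^v_0(R_j^{1/2}-1)^2\le E^v_0|R_j-1|^r\le8\,m_j^{(r-1)(r/(2v)-1)}.$$
This is summable, so Kakutani's theorem [6] gives
$$M^v_\Lambda\ \text{ is equivalent to }\ P^v_0\qquad(v>\tfrac12). \tag{11}$$

Now let $\Lambda'$ be any prior on $H$, and let $\lambda_i$ be the probability that $\pi_j=i$. At variance $w$, the $p$th moment of its likelihood ratio on $B_j$ is at least
$$\sum_i\lambda_i^p\,m_j^{p(p-1)/(2w)}\ge m_j^{(p-1)(p/(2w)-1)}.$$
This is unbounded when $w<p/2$. With (11), it settles Theorem 2. For $p=2$ it shows that $H$ is $w$-polar for all $w<1$, which settles the factor 2 in Theorem 3.

For Theorem 1 use two copies of the coordinates. Take $A=H\times\{0\}$, $B=\{0\}\times H$, $\Theta=A\cup B$ and $\varphi=1_B$. By (11), $\varphi$ has no consistent estimates when $v>1/2$. Put
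$$F_j(\theta)=(m_j^{1/w}-1)^{-1}\sum_i(e^{h_j\theta_i/w}-1),$$
the sum extending over the second copy of $B_j$. Then $F_j=1$ on $B$, while $N_w(F_j,\cdot)=m_j/(m_j^{1/w}-1)$ on $A$. By symmetry, $C(w)$ holds with $\mathfrak F=\{\Theta\}$ for every $w<1$.

For the last assertion, let the $j$th block consist of $2^j$ groups of $4^j$ coordinates. Let the alternatives have one entry $h_j$ in each of these groups, and zeros elsewhere. The uniform prior has energy
$$\prod_j\big[1+4^{-j}(2^{j/w}-1)\big]^{2^j},$$
which is finite for $w>1$.

Now let $1/2<v<1$, and count the observations in the $j$th block which exceed $2h_j$. Under $P^v_0$ the count has mean $\mu_j=2^{j(3-2/v)+o(j)}$. Under every alternative its mean is larger by $d_j=2^{j(1-1/(2v))+o(j)}$. Its variance never exceeds its mean. Since $d_j\to\infty$ and
$$d_j^2/\mu_j=2^{j(1/v-1)+o(j)}\to\infty,$$
Chebyshev's inequality gives uniformly consistent tests. ∎

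For independent identically distributed observations, a function which can be estimated consistently in probability can also be estimated with almost sure convergence. Theorem 3(b) might suggest the same for the model (1). It is false when both hypotheses are composite.

PROPOSITION 3. *There are a set $\Theta$ and a two-valued function $\varphi$ which, at variance one, has pointwise consistent estimates but no estimates converging almost surely at every $\theta\in\Theta$.*

PROOF. Keep the blocks $B_j$ and the sequences $s(\pi)$ used for (11). A *sequence of guesses* is a sequence $z=(z^1,z^2,\dots)$ with $z^n\in B_1\times\dots\times B_n$. It *converges to* $\pi$ if, for each $j$, one has $z^n_j=\pi_j$ for all large $n$.

Number the possible values of $z^n$ by distinct integers. After $B_n$ insert one more coordinate, whose mean is $n$ times the number of $z^n$. Let $\Theta$ consist of the sequences formed in this way from $+s(\pi)$ or $-s(\pi)$ and from any $z$ converging to $\pi$. Let $\varphi$ record the sign.

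Rounding recovers $z^n$ with probability tending to one. The sum $\sum_{j\le n}X_{z^n_j}/j$ has variance less than 2. Its mean tends to $+\infty$ or $-\infty$ according to the sign, because $\sum h_j/j=\infty$. Thus $\varphi$ is consistently estimable.

Let $T_n$ be any consistent estimates with values $\pm$, taken just after the $n$th inserted coordinate. Regard $T_n$ as a function of $z^1,\dots,z^n$ and of $Y$, where $Y$ consists of the observations in the blocks and the errors in the inserted coordinates. The law $Q^\pm_\pi$ of $Y$ does not depend on $z$. For a finite initial segment $\nu$, let $Q^\pm_\nu$ be the average of $Q^\pm_\pi$ over uniform continuations $\pi$ of $\nu$. By (11), all the measures $Q^\pm_\nu$ are equivalent.

A *history* is a finite sequence of guesses. A *$\nu$-extension* of a history appends one or more guesses, each agreeing with $\nu$ as far as both are defined. If $u$ extends $u_0$, let $A(u_0,u)$ be the event that $T_n=+$ at all the appended stages. We claim that, for all $\nu_0$ and $u_0$,
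$$\inf\{Q^-_{\nu_0}(A(u_0,u)):\ u\text{ is a }\nu_0\text{-extension of }u_0\}=0. \tag{12}$$

To see this, let $m(\nu,u)$ be the infimum of $Q^-_\nu(A(u_0,u'))$ over the $\nu$-extensions $u'$ of $u$. Let $\nu_1,\dots,\nu_l$ be the continuations of $\nu$ by one term, and let $\delta>0$. Choose any $\nu$-extension $u_1$ of $u$. Then choose successively $\nu_i$-extensions $u_{i+1}$ of $u_i$ which come within $\delta$ of attaining $m(\nu_i,u_i)$. The events $A(u_0,u_i)$ decrease, and $u_{l+1}$ is a $\nu$-extension of $u$. Consequently
$$m(\nu,u)\le\frac1l\sum_{i=1}^lm(\nu_i,u_i)+\delta .$$

Attach the history $u_i$ to $\nu_i$. Starting from $(\nu_0,u_0)$, repeat this construction at every depth, with values of $\delta$ whose sum is $\epsilon$. Write $\pi|d$ for the first $d$ terms of $\pi$. Along each continuation $\pi$ of $\nu_0$, the attached histories $u(\pi|d)$ increase to a sequence of guesses converging to $\pi$. Averaging over uniform $\pi$ gives, for every $d$,
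$$m(\nu_0,u_0)\le\epsilon+E\,Q^-_\pi\big(A(u_0,u(\pi|d))\big).$$
The last term tends to zero by consistency and bounded convergence. This proves (12).

By equivalence, (12) also holds with $Q^+$ in place of $Q^-$. We can therefore attach histories to all segments anew, so that the history $u'$ of $\nu$ is a $\nu$-extension of the history $u$ of its predecessor and
$$Q^+_\nu(A(u,u'))\le2^{-d},$$
where $d$ is the length of $\nu$. Along every $\pi$ these histories again give guesses converging to $\pi$.

Take $\pi$ uniform and the sign positive. By the Borel–Cantelli lemma, $T_n=-$ infinitely often, almost surely. Hence almost sure convergence fails at some point of $\Theta$. ∎

**4. Historical note.** The theory of [1] for identically distributed observations was continued by Pfanzagl [7], Dembo and Peres [8] and Ermakov [9]. Ramdas [10] characterizes sequential testability in that setting. Kraft [3] treated general observations through the distance between convex hulls, and Larsson, Ruf and Ramdas [11] extend that criterion to undominated families. A theorem of Mokobodzki (see [12], Chapter IX) relates the singularity of all mixtures to the existence of a common null set. These general criteria leave open how the singularity is to be decided.

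For nonlinear regression, Wu [13] showed that $\sum(\theta_i-\theta_i')^2=\infty$ is necessary for consistent estimation. This is what (9) requires of priors concentrated at one point.

The use of finite energy to exclude tests is standard; see Ingster and Suslina [14]. The necessity parts of Theorem 3 are applications of it. Comparisons between the second moment bound and the true threshold have been made for particular alternatives, for instance in [15]. The examples in Proposition 2 are versions of the sparse alternatives studied by Ingster and by Donoho and Jin [16]. The element of least norm used in Theorem 3(a) is related to Barankin's work on unbiased estimation [17].

When $\Pi$ is a point mass, Theorem 2 is a statement about Gaussian multiplicative chaos. For logarithmic kernels, including the example on the circle, the thresholds for nondegeneracy and for moments are due to Kahane [18], and the factor $p$ appears there. Sato and Tamashiro [19] studied the connection with random translations. For arbitrary kernels the closest result known to the writer is that of Shamov [20]: absolute continuity implies that all powers of the kernel are integrable after an equivalent change of the prior. Theorem 2 gives exponential integrability, in the sense of (9), with the best constant. It also allows the dominating measure to be a mixture.

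Inequality (2) is Borell's. Liu, van Handel and Verdú [21] used inequalities of this kind to smooth a given test and obtain converse theorems in information theory. Here it is used to construct tests and estimates.
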